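\documentclass[11pt]{article}
\usepackage[width=15.5cm,height=21cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\varkappa}
\renewcommand{\phi}{\varphi}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dn}[1]{\langle #1\rangle}

\title{Weighted cycles isospectral\\ to the cycle with one weighted edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
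\maketitle

\begin{abstract}
Consider the cycle of order $n\ge3$ in which one edge has a fixed weight $\al>0$, $\al\ne1$, and the remaining edges have unit weights.
We ask whether its laplacian spectrum distinguishes it, up to rotation, from the other cycles of order $n$ with positive weights.
First, we show that it never does: for every such $\al$ and $n$, the weights admit a non-trivial isospectral deformation.
Second, we show that the spectrum together with the product of the weights does determine this cycle.
Third, we find the exact order of the ambiguity.
The supremum of the euclidean distance from an isospectral vector of weights to the nearest rotation of $(\al,1,\dots,1)$ lies between two positive multiples of $1/n$, and the supremum of the deviation of the product of the weights from $\al$ lies between two positive multiples of $1/n^3$.
The constants depend only on $\al$.

\medskip
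\textbf{Keywords}: laplacian matrix, weighted cycle, inverse eigenvalue problem, isospectral deformation, periodic Jacobi matrix, Brouwer degree.

\medskip
\textbf{Mathematics Subject Classification (2020)}: 05C50, 15A29, 15A18, 47B36, 47H11.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $n\ge3$ and $c=(c_0,\dots,c_{n-1})\in(0,\infty)^n$.
Take the cycle with vertices $1,\dots,n$, identify the vertex $0$ with $n$, and give the weight $c_k$ to the edge between $k$ and $k+1$.
We write $L(c)$ for its laplacian matrix. Thus, for $n=4$,
\[
L(c)=\begin{bmatrix}
c_0+c_1&-c_1&0&-c_0\\
-c_1&c_1+c_2&-c_2&0\\
0&-c_2&c_2+c_3&-c_3\\
-c_0&0&-c_3&c_3+c_0
\end{bmatrix}.
\]
The vector $c^\al\eqdef(\al,1,\dots,1)$ gives the matrix $L_{\al,n}\eqdef L(c^\al)$.

Grudsky, Maximenko and Soto-Gonz\'alez~\cite{GMS2022} described the eigenvalues of $L_{\al,n}$ for $0<\al<1$.
About half of them are eigenvalues of the unweighted cycle, and the others solve a scalar equation involving $\al$.
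In this paper we ask the converse question.
\emph{If a weighted cycle has these eigenvalues, must all its edges but one have weight $1$?}

Inverse eigenvalue problems with diagonal unknowns are classical, see Friedland~\cite{F1977}.
Periodic Jacobi matrices have large isospectral families~\cite{Fe1980,vM1976}, but the members of these families need not have zero row sums.
For weighted laplacians, the description of the attainable spectra was undertaken by Fallat, Gupta and Lin~\cite{FGL2025}.
Catral, Fallat, Gupta and Lin~\cite{CFGL2026} developed a Jacobian method for this problem, and Erchenko, Jakobson and Tsypin~\cite{EJT2026} solved it for the cycle of order $4$.
We have not found the question above in the literature.

Two related questions have positive answers.
For $\al=1$, uniqueness follows from~\eqref{eq:invariants} below and the equality case of Maclaurin's inequality.
Also, if $V$ is a real diagonal matrix, then the spectrum of $L_{1,n}+V$ determines the traces of $V^2$ and $V^3$, and hence shows whether $V$ has only one non-zero entry.

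On the other hand, there are $n$ weights and only $n-1$ non-zero eigenvalues, which suggests a curve of solutions.
This count proves nothing, as the case $\al=1$ shows.
Indeed, $c^\al$ is fixed by the reflection $k\mapsto-k$, so the differential of the characteristic polynomial at $c^\al$ has rank at most $\lfloor n/2\rfloor+1$.
For $n\ge5$ this is less than $n-1$, and the Jacobian method does not apply.
At the second order one has to find a \emph{real} solution of $\lfloor(n-1)/2\rfloor$ quadratic equations.

We show that these equations define a vector field pointing into the cone of positive decreasing sequences.
A degree argument then gives isospectral deformations for every $\al>0$, $\al\ne1$, and every $n\ge3$.
For fixed $\al$, they reach a distance of order $1/n$ from $c^\al$.
We also prove that no isospectral cycle with positive weights is farther, in order of magnitude, from the rotations of $c^\al$.

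The theorems are stated in Section~\ref{sec:results}.
They are proved in Section~\ref{sec:charpol} (characteristic polynomial), Section~\ref{sec:product} (uniqueness), Section~\ref{sec:localization} (upper bounds) and Sections~\ref{sec:system}--\ref{sec:degree} (existence).
Section~\ref{sec:examples} contains examples.

\section{Main results}\label{sec:results}

Throughout the paper, $\al>0$ is fixed and $\al\ne1$.
The notation $a\lesssim b$, or $a=O(b)$, means that $|a|\le Cb$ with $C$ depending only on $\al$.
We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$. Put
\[
\cI_{\al,n}\eqdef\{c\in(0,\infty)^n\colon\ L(c)\text{ and }L_{\al,n}\text{ have the same characteristic polynomial}\},
\]
and $\Pi(c)\eqdef c_0c_1\cdots c_{n-1}$.
Let $\Delta(c)$ be the euclidean distance from $c$ to the set of the $n$ rotations of $c^\al$.

\begin{thm}[isospectral deformations]\label{thm:existence}
There is $\eta_\al>0$ such that for all $n\ge3$ and $0<\eps\le\eta_\al/n$ the set $\cI_{\al,n}$ contains a vector $c$ with
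\[
\Delta(c)=\|c-c^\al\|_2\asymp\eps,\qquad |\Pi(c)-\al|\asymp\frac{\eps^2}{n}.
\]
Moreover, for every $n\ge3$ there is a non-constant real analytic curve in $\cI_{\al,n}$ starting at $c^\al$.
\end{thm}

One additional number removes the ambiguity.

\begin{thm}[uniqueness with prescribed product]\label{thm:product}
Let $n\ge3$ and $c\in\cI_{\al,n}$. Then $\Pi(c)\ge\al$ if $\al<1$, and $\Pi(c)\le\al$ if $\al>1$.
The equality $\Pi(c)=\al$ holds only when $c$ is a rotation of $c^\al$.
\end{thm}

By~\eqref{eq:invariants}, one may prescribe the total resistance $\sum_k1/c_k$ instead of $\Pi(c)$.
The next theorem does not assume that $c$ is close to $c^\al$.

\begin{thm}[localization of the isospectral cycles]\label{thm:localization}
Let $n\ge3$ and $c\in\cI_{\al,n}$. Then, after a rotation,
\[
|c_0-\al|\lesssim\frac1{n^2},\qquad
\sum_{k=1}^{n-1}(c_k-1)^2\lesssim\frac1{n^2},\qquad
|\Pi(c)-\al|\lesssim\frac1{n^3}.
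\]
\end{thm}

Taking $\eps=\eta_\al/n$ in Theorem~\ref{thm:existence}, we obtain matching lower bounds.

\begin{cor}[size of the isospectral set]
For $n\ge3$,
\[
\sup_{c\in\cI_{\al,n}}\Delta(c)\asymp\frac1n,\qquad
\sup_{c\in\cI_{\al,n}}|\Pi(c)-\al|\asymp\frac1{n^3}.
\]
\end{cor}

\section{Characteristic polynomial}\label{sec:charpol}

As in~\cite{GMS2022}, we substitute $g(x)\eqdef2-2\cos x$ for the spectral parameter. Put
\[
v_k\eqdef\frac1{c_k}-1,\qquad \rho\eqdef\frac1\al-1,\qquad \mu\eqdef-2\tan\frac x2,
\]
and let $\dn{k}$ be the distance from $k$ to $n\mathbb Z$.
A set of indices $0\le k_1<\dots<k_p\le n-1$ has the cyclic gaps $\ell_i=k_{i+1}-k_i$ for $i<p$, and $\ell_p=n+k_1-k_p$. Define
\[
M_p(x)\eqdef\sum_{0\le k_1<\dots<k_p\le n-1}v_{k_1}\cdots v_{k_p}\sin(\ell_1x)\cdots\sin(\ell_px).
\]

\begin{prop}[isospectrality equation]\label{prop:iso}
A vector $c\in(0,\infty)^n$ belongs to $\cI_{\al,n}$ if and only if, for some real $\theta$,
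\begin{align}
\sum_{k=0}^{n-1}v_k&=\rho-(n+\rho)\theta,\label{eq:mean}\\
\sum_{p=2}^n\mu^pM_p(x)&=\theta\,(2-2\cos nx+n\mu\sin nx)\qquad(0<x<\pi).\label{eq:iso}
\end{align}
In this case $\Pi(c)=\al/(1-\theta)$ and
\begin{equation}\label{eq:invariants}
\sum_kc_k=n-1+\al,\qquad \Pi(c)\sum_k\frac1{c_k}=1+(n-1)\al.
\end{equation}
\end{prop}

\begin{proof}
We have $L(c)=\nabla^\top\diag(c)\nabla$, where $\nabla$ is the cyclic difference matrix and $\nabla\nabla^\top=L_{1,n}$.
So $L(c)$ has the same characteristic polynomial as $\diag(c)L_{1,n}$, and
\[
\det(L(c)-g(x)I)=\Pi(c)\det\bigl(L_{1,n}-g(x)I-g(x)\diag(v)\bigr).
\]
The determinant of $L_{1,n}-g(x)I$ is $2\cos nx-2$.
Deleting the rows and columns $k_1,\dots,k_p$ leaves tridiagonal blocks with determinants $\sin(\ell_ix)/\sin x$.
Since $-g(x)/\sin x=\mu$,
\[
\det(L(c)-g(x)I)=\Pi(c)\Bigl(2\cos nx-2+\sum_{p=1}^n\mu^pM_p(x)\Bigr).
\]
Two characteristic polynomials are equal if and only if they are proportional. Hence $c\in\cI_{\al,n}$ means that
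\[
2\cos nx-2+\sum_{p=1}^n\mu^pM_p=(1-\theta)(2\cos nx-2+\rho\mu\sin nx)
\]
for some $\theta$, and then $1-\theta=\al/\Pi(c)$.
Here $M_1=\sin nx\sum_kv_k$.
The coefficients of $x^2$ give~\eqref{eq:mean}, and under~\eqref{eq:mean} the last display is equivalent to~\eqref{eq:iso}.
Finally,~\eqref{eq:invariants} follows from the trace and~\eqref{eq:mean}.
\end{proof}

\section{Product of the weights}\label{sec:product}

For $t>0$ put $\phi_1(t)\eqdef t-1-\log t$ and $\phi_2(t)\eqdef1/t-1+\log t$.
Both functions are positive for $t\ne1$.
Since $\phi_2'(t)=\phi_1'(t)/t$, the quotient $\omega(t)\eqdef\phi_2(t)/\phi_1(t)$ is the mean value of $1/s$ between $1$ and $t$ with respect to $|d\phi_1(s)|$.
Therefore $\omega$, with $\omega(1)=1$, is continuous and strictly decreasing.

Theorem~\ref{thm:product} rests on a known extremal property of $\sum1/c_k$ for fixed sum and product, a case of C\^{\i}rtoaje's equal variable theorem~\cite{C2007}.
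We give a direct argument, because we also need a stable version.

\begin{lem}\label{lem:extremal}
{\rm(a)} Let $\be>0$, $\be\ne1$, $t\in(0,\infty)^n$ and $\sum_k\phi_1(t_k)=\phi_1(\be)$. Then
\[
(1-\be)\Bigl(\phi_2(\be)-\sum_k\phi_2(t_k)\Bigr)\ge0,
\]
with equality only if $t$ is a rotation of $c^\be$.

{\rm(b)} Let $|\sum_k\phi_i(c_k)-\phi_i(\al)|\le\zeta$ for $i=1,2$, with $\zeta$ small enough in terms of $\al$.
Then, after a rotation, $|c_0-\al|+\sum_{k\ne0}(c_k-1)^2\lesssim\zeta$.
\end{lem}

\begin{proof}
We treat $\be<1$ and $\al<1$. In the other case the comparisons with $\be$ and $\al$ are reversed.

(a) Since $\phi_1(t_k)\le\phi_1(\be)$, we have $t_k\ge\be$.
Thus $\phi_2(t_k)\le\omega(\be)\phi_1(t_k)$, with equality only for $t_k\in\{1,\be\}$. Sum over $k$.

(b) Now all $c_k$ lie in a fixed compact subset of $(0,\infty)$, and $c_k\ge\al-O(\zeta)$. Moreover,
\[
\sum_k\phi_1(c_k)\bigl(\omega(\al)-\omega(c_k)\bigr)=O(\zeta).
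\]
The negative terms of this sum add up to $O(\zeta)$, so the positive ones do too.
Fix an open interval $U\ni\al$ on which $\frac23\phi_1(\al)<\phi_1<\frac43\phi_1(\al)$.
It follows that $\sum_{c_k\notin U}\phi_1(c_k)\lesssim\zeta$.
Hence exactly one weight, say $c_0$, lies in $U$, and $\phi_1(c_0)=\phi_1(\al)+O(\zeta)$.
Since $\phi_1'(\al)\ne0$ and $\phi_1(c_k)\asymp(c_k-1)^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Consider the homogeneous expressions $\Pi(c)/(\sum c_k)^n$ and $\Pi(c)\sum c_k^{-1}/(\sum c_k)^{n-1}$.
At $c^\be$ they take the values
\[
F_1(\be)=\frac{\be}{(n-1+\be)^n},\qquad F_2(\be)=\frac{1+(n-1)\be}{(n-1+\be)^{n-1}}.
\]
Both $F_1$ and $F_2$ strictly increase on $(0,1]$ and strictly decrease on $[1,\infty)$, and $F_1$ tends to $0$ at both ends.
By~\eqref{eq:invariants}, the second expression equals $F_2(\al)$ at $c$, so $c$ is not constant.
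By the inequality of the arithmetic and geometric means, some multiple $t$ of $c$ has the same sum and product as $c^\be$, where $\be\ne1$ is on the same side of $1$ as $\al$.

Now $\sum\phi_1(t_k)=\phi_1(\be)$, and $\phi_2(\be)-\sum\phi_2(t_k)$ has the sign of $F_2(\be)-F_2(\al)$.
This is also the sign of $F_1(\be)-F_1(\al)$, that is, of $\Pi(c)-\al$.
So Lemma~\ref{lem:extremal}(a) gives the inequality.
If $\Pi(c)=\al$, then $\be=\al$, $t=c$, and the equality case of that lemma applies.
\end{proof}

\section{Localization of the isospectral cycles}\label{sec:localization}

\begin{proof}[Proof of Theorem~\ref{thm:localization}]
The weights are bounded by their sum, so we may suppose that $n$ is large.
Put $\zeta\eqdef n|\theta|$. Theorem~\ref{thm:product} says that $\theta\rho\ge0$, and Proposition~\ref{prop:iso} gives
\begin{equation}\label{eq:phi}
\begin{aligned}
\sum_k\phi_1(c_k)&=\phi_1(\al)+\log(1-\theta),\\
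\sum_k\phi_2(c_k)&=\phi_2(\al)-\log(1-\theta)-(n+\rho)\theta.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:extremal}(b), it suffices to prove that $\zeta\lesssim n^{-2}$.

\smallskip
\emph{Step 1: $\zeta\lesssim1$.}
For $\theta>0$, add the two equalities in~\eqref{eq:phi}.
For $\theta<0$, use the inequality $\phi_2\lesssim e^{\phi_1}-1$.
It yields $\sum\phi_2(c_k)\lesssim\exp\sum\phi_1(c_k)\lesssim1+|\theta|$, and hence $(n+\rho)|\theta|\lesssim1+|\theta|$.
So $\zeta\lesssim1$ in both cases.
By~\eqref{eq:phi} and~\eqref{eq:mean},
\[
\|v\|_2\lesssim1,\qquad \|v\|_1\lesssim\sqrt n,\qquad \sum_kv_k=O(1).
\]

\emph{Step 2: $\zeta\lesssim n^{-1/2}$.}
The matrix $L_{\al,n}$ is a rank one perturbation of $L_{1,n}$, so it has at most one eigenvalue greater than $4$.
It has none if $\al<1$, because then $L_{\al,n}\le L_{1,n}$.
The matrix $4\diag(c)^{-1}-L_{1,n}$ is congruent to a symmetric matrix with the spectrum of $4I-L_{\al,n}$.
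So it has at most one negative eigenvalue, and none if $\al<1$.

Let $\psi$ be a real $n$-periodic sequence vanishing at some index.
Alternating the signs of $\psi$ along the remaining path, we get a vector on which the quadratic form of this matrix equals
\[
\fq(\psi)\eqdef\sum_{k\bmod n}(\psi_{k+1}-\psi_k)^2+4\sum_{k\bmod n}v_k\psi_k^2.
\]
Therefore $\fq$ cannot be negative on two sequences whose supports are disjoint and non-adjacent.

Taking indicator functions, we see that $v$ cannot have sum less than $-1/2$ over each of two separated arcs.
A proper arc with sum less than $-2-2\|v\|_\infty$ would contain two such arcs.
So the sums of $v$ over all arcs are bounded below, and by passing to complements they are $O(1)$.
Put $\widehat v_j\eqdef\sum_kv_ke^{2\pi ijk/n}$. Summation by parts gives $\widehat v_1=O(1)$.

At the points $x_j\eqdef j\pi/n$, $j=1,2,3$, we have
\begin{equation}\label{eq:M2}
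(-1)^{j+1}M_2(x_j)=\sum_{k<l}v_kv_l\sin^2((l-k)x_j)=\frac{|\widehat v_0|^2-|\widehat v_j|^2}4,
\end{equation}
and~\eqref{eq:iso} becomes
\begin{equation}\label{eq:at_xj}
M_2(x_j)+\sum_{p\ge3}\mu^{p-2}M_p(x_j)=\frac{1-(-1)^j}2\,\theta\cot^2\frac{x_j}2.
\end{equation}
Here $\mu=O(1/n)$ and $|M_p|\le\|v\|_1^p$.
For $j=1$ we obtain $n^2|\theta|\lesssim\sqrt n$, as claimed.

\smallskip
\emph{Step 3: the small part of $v$.}
By Lemma~\ref{lem:extremal}(b) and~\eqref{eq:mean}, after a rotation,
\[
v_0=\rho+O(\zeta),\qquad \sum_{k\ne0}v_k^2\lesssim\zeta,\qquad \sum_{k\ne0}v_k=O(\zeta).
\]
Fix an integer $k_0>1/|\rho|$. We claim that
\begin{equation}\label{eq:positive}
\fq(\psi)\ge0\quad\text{if }\psi_k=0\text{ for }\dn k\le k_0.
\end{equation}
For $\al<1$ this is clear.
For $\al>1$ it holds because $\fq$ takes the negative value $2/k_0+4\rho+o(1)$ on the sequence $(1-\dn k/k_0)_+$.

Apply~\eqref{eq:positive} to
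\[
\psi_k=\min\{1,(\dn k-k_0)_+/\sqrt n\}\,\sqrt{2+\cos(2kx_j+\gamma)},
\]
where $j\in\{1,2,3\}$ and $\gamma$ is arbitrary.
The first sum in $\fq(\psi)$ is $O(n^{-1/2})$.
By the Cauchy--Schwarz inequality, omitting the cut-off factor for $k\ne0$ changes the second sum by $O(n^{1/4}\zeta^{1/2})$.
Choosing $\gamma$ suitably, we conclude that
\[
\Bigl|\sum_{k\ne0}v_ke^{2\pi ijk/n}\Bigr|^2\lesssim\xi\eqdef\frac1n+\zeta\sqrt n\qquad(j=0,1,2,3).
\]

\emph{Step 4: $\zeta\lesssim n^{-2}$.}
By the last estimate, the terms of~\eqref{eq:M2} that do not contain $v_0$ add up to $O(\xi)$.
Since $\sum_{k\ne0}|v_k|\lesssim\sqrt{n\zeta}\lesssim\sqrt n$, the sum over $p\ge3$ in~\eqref{eq:at_xj} is $O(\zeta\sqrt n)$. Hence
\[
v_0\sum_kv_k\sin^2(kx_j)=\frac{1-(-1)^j}2\,\theta\cot^2\frac{x_j}2+O(\xi)\qquad(j=1,2,3).
\]
Now take $\psi_k=\sin(kx_1)+\sin(kx_3)$ for $k_0<k<n-k_0$, and $\psi_k=0$ for $\dn k\le k_0$.
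The first sum in $\fq(\psi)$ is $O(1/n)$. The identity
\[
(\sin u+\sin3u)^2=\sin^23u+2\sin^22u-\sin^2u
\]
and~\eqref{eq:positive} give
\[
0\le\fq(\psi)=-\frac{4\theta}{v_0}\Bigl(\cot^2\frac\pi{2n}-\cot^2\frac{3\pi}{2n}\Bigr)+O(\xi).
\]
Since $\theta/v_0\ge0$, this means that $n\zeta\lesssim1/n+\zeta\sqrt n$. So $\zeta\lesssim n^{-2}$.
\end{proof}

\section{Main system}\label{sec:system}

We turn to the construction of isospectral cycles. Put $m\eqdef\lfloor(n-1)/2\rfloor$.
Let $\cT$ be the span of the functions $e^{i(n-2d)x}$, $0\le d\le n$, and let $[F]_d$ be the coefficient of $e^{i(n-2d)x}$ in $F$.
We will use that
\begin{equation}\label{eq:box}
\cot x\,\sin\ell x=\sum_{j=0}^{\ell}e^{i(\ell-2j)x}-\cos\ell x.
\end{equation}
If both $F$ and $F\cot x$ belong to $\cT$, then
\begin{equation}\label{eq:cotdiff}
[F\cot x]_{d+1}-[F\cot x]_d=i\bigl([F]_d+[F]_{d+1}\bigr).
\end{equation}

Separate the terms containing $v_0$ by writing $M_{p+1}=v_0D_p+P_{p+1}$.
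Here $P_{p+1}$ is the part of $M_{p+1}$ with non-zero indices, and
\[
D_p=\sum_{1\le k_1<\dots<k_p\le n-1}v_{k_1}\cdots v_{k_p}\sin(k_1x)\sin((k_2-k_1)x)\cdots\sin((n-k_p)x).
\]
Put $R_p\eqdef D_p+P_{p+1}/v_0$.
Each term of $R_p$ has $p+1$ sines.
So, for $0\le a\le p+1$, the function $R_p\cot^ax$ belongs to $\cT$ and is $O(x^{p+1-a})$ at the origin.

The function $\mu$ satisfies $\mu^2=4\mu\cot x+4$. Therefore $\mu^j=f_j\mu+4f_{j-1}$ for $j\ge1$, where
\[
f_0=0,\qquad f_1=1,\qquad f_{j+1}=4f_j\cot x+4f_{j-1}.
\]
Thus $f_j$ is a polynomial in $\cot x$ of degree and parity $j-1$.
Its coefficients are non-negative and their sum is at most $5^j$.

Let $\nu\in\{0,1\}$ be the parity of $n$.
Using $2=2\cos\nu x-\mu\sin\nu x$ and $\mu^{-1}=\mu/4-\cot x$, we get
\[
\mu^{-2}(2-2\cos nx+n\mu\sin nx)=H_0+\mu H_1,
\]
where $H_0\eqdef\frac12(\cos\nu x-\cos nx)-4H_1\cot x$ and
\begin{align*}
4H_1&\eqdef n\sin nx-\sin\nu x-2\cot x\,(\cos\nu x-\cos nx)\\
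&=(n-2)\sin nx-4\sum_{d=1}^mq_d\sin((n-2d)x).
\end{align*}
Here $q_d=1$, except that $q_m=3/4$ for odd $n$.
Consequently,~\eqref{eq:iso} follows from the two identities
\begin{equation}\label{eq:split}
R_1+4\sum_{p\ge3}f_{p-2}R_p=\frac\theta{v_0}H_0,\qquad
R_2+\sum_{p\ge3}f_{p-1}R_p=\frac\theta{v_0}H_1.
\end{equation}
In the first one, both sides are even elements of $\cT$ vanishing at $0$.
In the second one, both sides are odd elements of $\cT$ with zero derivative at $0$.
So it suffices to match the coefficients with $1\le d\le n/2$ in the first identity and with $1\le d\le m$ in the second.

For a vector $u=(u_1,\dots,u_{n-1})$, extended by zeros, put
\[
A_r(u)\eqdef\sum_lu_lu_{l+r},\qquad
B_r(u)\eqdef u_r\Bigl(\sum_{l>r}u_l-\sum_{l<r}u_l\Bigr),\qquad
Q_d\eqdef A_{n-d}-A_d+B_{n-d}-B_d.
\]
When these forms are applied to $v$, the component $v_0$ is omitted. We have
\begin{equation}\label{eq:threesines}
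4\sin t_1\sin t_2\sin t_3=\sum_{j=1}^3\sin(s-2t_j)-\sin s,\qquad s=t_1+t_2+t_3.
\end{equation}
This and its analog for two sines show that, for $1\le d\le n-1$,
\[
4[D_1]_d=v_d+v_{n-d},\qquad 4[P_2]_d=A_d(v)+A_{n-d}(v),\qquad 8i[D_2]_d=-Q_d(v).
\]
Write $v_k=w_k+y_k$ for $1\le k\le n-1$, with $w_{n-k}=-w_k$ and $y_{n-k}=y_k$.
The quadratic form $Q_d$ is invariant under the reflection $k\mapsto n-k$, so $Q_d(v)=Q_d(w)+Q_d(y)$.

Given $\eps>0$, we satisfy~\eqref{eq:mean} by setting
\begin{equation}\label{eq:v0}
v_0\eqdef\frac{\rho-\sum_ky_k}{1+(n+\rho)\eps^2/(4n)},\qquad \theta\eqdef\frac{v_0\eps^2}{4n}.
\end{equation}
We have proved the following.

\begin{prop}[main system]\label{prop:system}
Suppose that $v_0\ne0$, that $v_k>-1$ for all $k$, and that
\begin{equation}\label{eq:system}
Q_d(w)=\frac{\eps^2q_d}n+E_d\quad(1\le d\le m),\qquad y_d=Y_d\quad(1\le d\le n/2),
\end{equation}
where the real functions $E_d$ and $Y_d$ of $(w,y)$ are
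\begin{align*}
E_d&\eqdef-Q_d(y)+8i\Bigl[\frac{P_3}{v_0}+\sum_{p\ge3}f_{p-1}R_p\Bigr]_d,\\
Y_d&\eqdef\frac{\eps^2}{2n}[H_0]_d-\frac{A_d(v)+A_{n-d}(v)}{2v_0}-8\sum_{p\ge3}[f_{p-2}R_p]_d.
\end{align*}
Then the weights $c_k=1/(1+v_k)$ form a vector of $\cI_{\al,n}$.
\end{prop}

\section{Quadratic part of the main system}\label{sec:quadratic}

All constants in this section are absolute.
We identify $w$ with $(w_1,\dots,w_m)$ and consider the cone
\[
\cK\eqdef\{w\in\bR^m\colon\ w_1\ge\dots\ge w_m\ge0\}.
\]
Extend $w\in\cK$ to $\mathbb Z$ by the rules $w_0=w_1$, $w_{-k}=w_k$ and $w_{n-k}=-w_k$.
This extension is not used in $A_r$, $B_r$ or $Q_d$.
It is non-increasing on $[0,n]$ and satisfies $w_{k+n}=-w_k$. Put
\[
\de_l\eqdef w_l-w_{l+1},\quad W_d\eqdef\sum_{k=1}^dw_k,\quad N_d\eqdef\sum_{k\bmod n}w_kw_{k+d},\quad Z_d\eqdef4w_d^2+N_d-N_{d+1}.
\]

\begin{lem}[behavior on the faces of the cone]\label{lem:faces}
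Let $w\in\cK$ and $1\le d\le m$. Then
\begin{align}
Q_d(w)&=2w_d(w_0+W_{d-1}+W_d)-N_d,\label{eq:Q}\\
N_d-N_{d+1}&=\frac12\sum_{l=0}^{n-1}\de_l\,(w_{l-d}-w_{l+d+1}),\label{eq:N}
\end{align}
and every summand in~\eqref{eq:N} is non-negative.
If $d<m$ and $w_d=w_{d+1}$, then $Q_{d+1}(w)-Q_d(w)=Z_d\ge0$.
If $w_m=0$, then $Q_m(w)\le0$.
\end{lem}

\begin{proof}
Formula~\eqref{eq:Q} follows from
\[
N_d=A_d-A_{n-d}+2w_0w_d,\qquad B_{n-d}=-B_d=w_d(W_{d-1}+W_d).
\]
Next, $N_d-N_{d+1}=\sum_{l=0}^{n-1}\de_lw_{l-d}$.
Averaging this with the sum obtained by the change $l\mapsto n-1-l$ gives~\eqref{eq:N}.
The summands in~\eqref{eq:N} are invariant under this change.
For $l\le m$ they are non-negative because $|l-d|\le l+d+1\le n$.

The formula for $Q_{d+1}-Q_d$ is immediate from~\eqref{eq:Q}.
Finally, $N_{n-d}=-N_d$, so $N_{m+1}$ is $0$ or $-N_m$.
Since $N_m\ge N_{m+1}$, we get $N_m\ge0$.
\end{proof}

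To tolerate the remainder $E$, we need a lower bound for $Z_d$. It is expressed through
\[
\Gamma_d\eqdef\frac{\eps}{d^2}+\sum_{d/4\le l\le m}\frac{\de_l}{1+|l-d|}.
\]

\begin{lem}[a priori estimates]\label{lem:apriori}
There are $K,\ka>0$ with the following property. If $w\in\cK$ and
\begin{equation}\label{eq:near}
\Bigl|Q_d(w)-\frac{\eps^2q_d}n\Bigr|\le\frac{\ka\eps^2}{\sqrt{nd}}\qquad(1\le d\le m),
\end{equation}
then $w_m>0$, $\|w\|_2\asymp\eps$, $w_d\le K\eps/d$ for $1\le d\le m$, and $Z_d\gtrsim\eps\Gamma_d$ for $1\le d<m$.
\end{lem}

\begin{proof}
By homogeneity, let $\eps=1$.
For small $\ka$ we have $Q_m>0$, so $w_m>0$ by Lemma~\ref{lem:faces}.

Evaluate $D_2$ at $v=w$. By~\eqref{eq:threesines},
\[
4D_2=\sin nx\sum_{d=1}^mw_d^2-\sum_{d=1}^mQ_d\sin((n-2d)x).
\]
Since $D_2'(0)=0$, every $w$ satisfies
\begin{equation}\label{eq:sumrule}
n\sum_{d=1}^mw_d^2=\sum_{d=1}^m(n-2d)Q_d(w).
\end{equation}
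As $\sum_{d\le m}(nd)^{-1/2}\le2$, this gives $\|w\|_2\asymp1$ for small $\ka$.

Next, group the pairs $(k,l)$, $(n-l,n-k)$, $(k,n-l)$, $(l,n-k)$ in the definition of $D_2$.
Writing $k\wedge l$ and $k\vee l$ for the minimum and the maximum, we obtain
\[
D_2=-\sum_{k,l=1}^mw_kw_l\sin^2((k\wedge l)x)\sin((n-2(k\vee l))x).
\]
At $x=ih$, with $h>0$, the last three displays yield
\begin{equation}\label{eq:imag}
4\sum_{k,l=1}^mw_kw_l\sinh^2((k\wedge l)h)\frac{\sinh((n-2(k\vee l))h)}{\sinh nh}
=\sum_{d=1}^mQ_d\Bigl(\frac{n-2d}n-\frac{\sinh((n-2d)h)}{\sinh nh}\Bigr).
\end{equation}
The factors in the large parentheses lie in $[0,1]$ and increase with $h$.
At $h=1/n$ their sum is $\asymp n$.
Hence, for small $\ka$, both sides of~\eqref{eq:imag} are $\asymp1$ for all $h\ge1/n$.

\smallskip
\emph{Upper bound for $w$.}
Let $1\le j\le n/3$ and $h=1/j$.
All terms on the left of~\eqref{eq:imag} are non-negative, and each term with $j/2\le k,l\le j$ is $\gtrsim w_j^2$.
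So $w_j\le K/j$. By monotonicity this extends to all $j\le m$, with a larger $K$.

\smallskip
\emph{Lower bound for $w$.}
For $k\le l$, the coefficient of $w_kw_l$ in the sum on the left of~\eqref{eq:imag} is at most $\min\{1,kh\}^2e^{-2(l-k)h}$.
Summing over $k$ with $w_k\le K/k$, we get
\[
1\lesssim\sum_{l=1}^mw_l\min\{(lh)^2,(lh)^{-1}\}\qquad(1/n\le h\le1).
\]
Take $h=b/j$, where $b$ is a small constant and $j\le bn$.
The terms with $l\le j$ or $l>j/b^2$ contribute $O(b)$, and the others contribute at most $w_jj/b^2$.
So there is $\be\in(0,1/4)$ such that
\begin{equation}\label{eq:lower}
w_j\ge\be/j\qquad(1\le j\le\be n).
\end{equation}
The constants $K$ and $\be$ remain valid when $\ka$ decreases. We may thus assume that $\ka\le\sqrt\be/4$.

\smallskip
\emph{The bound $Z_d\gtrsim d^{-2}$.}
For $d\le\be n$ this follows from~\eqref{eq:lower}.
Let $d>\be n$. Then $Q_d\ge1/(2n)$ by~\eqref{eq:near}.
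The summand of $N_d$ is invariant under $k\mapsto-d-k$.
So $N_d$ is twice its sum over $-d/2\le k\le(n-d)/2$, with half weights at integer endpoints.
In this range $w_k\ge0$, and $w_{k+d}\ge w_d$ if $k\le0$. Hence~\eqref{eq:Q} gives
\begin{align*}
Q_d&\le4w_d\sum_{d/2\le k\le d}w_k+2\sum_{1\le k\le(n-d)/2}w_k(w_d-w_{d+k})\\
&\le O(w_d)+n\sum_{d\le l\le(n+d)/2-1}\de_lw_{l-d}.
\end{align*}
In the last sum, $w_{l+d+1}\le w_d$, because $d\le l+d+1\le2n-d$. Also, the $\de_l$ add up to $O(1/n)$.
By~\eqref{eq:N},
\[
1/n\lesssim w_d+n(N_d-N_{d+1}),
\]
and therefore $Z_d\gtrsim n^{-2}\gtrsim d^{-2}$.

\smallskip
\emph{The bound $Z_d\gtrsim\Gamma_d$.}
Put $\be'=\min\{\be,\be/(2K)\}$.
If $l\le m$ and $1+|l-d|\le\be'd$, then
\[
w_{l-d}-w_{l+d+1}\ge\frac\be{1+|l-d|}-\frac Kd\ge\frac\be{2(1+|l-d|)}.
\]
By~\eqref{eq:N}, the corresponding terms of $\Gamma_d$ add up to $O(Z_d)$.
The other terms add up to $O(d^{-2})$, since $\sum_{d/4\le l\le m}\de_l\lesssim1/d$.
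\end{proof}

Let $\Omega$ be the open set of all $w$ in the interior of $\cK$ such that $w_d<2K\eps/d$ for $1\le d\le m$.
We refer to~\cite[Chapter~1]{D1985} for the Brouwer degree, its homotopy invariance and excision.

\begin{prop}[degree of the quadratic part]\label{prop:degree}
The map $w\mapsto Q(w)-\eps^2q/n$ has degree $1$ at $0$ on $\Omega$.
\end{prop}

\begin{proof}
By Lemmas~\ref{lem:faces} and~\ref{lem:apriori} and the inequalities $q_d\ge q_{d+1}$, all zeros of this map in $\cK$ lie in $\Omega$.
By excision, we may replace $\Omega$ with the interior of the simplex
\[
\Sigma\eqdef\Bigl\{w\in\cK\colon\ \sum_d(n-2d)w_d\le T\Bigr\},
\]
where $T$ is large.
The vector field $\eps^2q/n-Q(w)$ points weakly into $\Sigma$ on every face.
For the faces of $\cK$ this follows from Lemma~\ref{lem:faces}, and for the remaining face from~\eqref{eq:sumrule}.
If $w^*$ is an interior point of $\Sigma$, then $w^*-w$ points strictly inward.
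So the linear homotopy from our map to $w\mapsto w-w^*$ has no zeros on $\partial\Sigma$.
\end{proof}

\section{Estimates of the remainders}\label{sec:remainders}

Put $\eta\eqdef n\eps$, and assume that $\eta$ is small enough in terms of $\al$.
Let $\cY$ be the convex body of all $y=(y_1,\dots,y_{\lfloor n/2\rfloor})$ such that
\[
|y_k|\le\frac{\sqrt\eta\,\eps}n,\qquad |y_k-y_{k+1}|\le\frac{\sqrt\eta\,\eps}{nk}.
\]
In this section $w\in\overline\Omega$ and $y\in\cY$.
Then $v_0=\rho+O(\eps)$ by~\eqref{eq:v0}, so $|v_0|\asymp1$. For $1\le k\le n/2$,
\begin{equation}\label{eq:v}
|v_k|+|v_{n-k}|+\sum_{l=k}^{n-k-1}|v_l-v_{l+1}|\lesssim\frac\eps k,\qquad
\Lambda_k\eqdef\sum_{l=k}^{n-k}|v_l|\lesssim\eps\log\frac nk.
\end{equation}
Below, $C$ denotes various constants depending only on $\al$; in particular, they do not depend on $p$.

\begin{lem}[multilinear terms]\label{lem:multi}
For $1\le d\le n-1$,
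\begin{align}
|[D_p]_d|+|[P_p]_d|&\le C^p(\eps\log n)^{p-1}\frac\eps{\dn d}&&(p\ge2),\label{eq:S1}\\
|[R_p\cot^ax]_d|&\le(C\eps)^pn^{a-1}\sqrt{n/\dn d}&&(1\le a\le p-2).\label{eq:S2}
\end{align}
\end{lem}

\begin{proof}
By parity, let $d\le n/2$.
A product of $s$ sines of gaps is a sum of $2^s$ exponentials $e^{i(n-2\ell_U)x}$ with coefficients of modulus $2^{-s}$.
Here $U$ runs over the sets of gaps and $\ell_U$ is the sum of the gaps in $U$.
Modulo $n$ we have $\ell_U\equiv\sum_j\sigma_jk_j$, where $\sigma_j\in\{0,\pm1\}$ depend only on $U$.
If $\ell_U=d$, then some $j$ satisfies $\sigma_j\ne0$ and $\dn{k_j}\ge d/p$, and this $k_j$ is determined by the other indices.
The corresponding sum of $|v_{k_1}\cdots v_{k_p}|$ is therefore at most $p\,(Cp\eps/d)\Lambda_1^{p-1}$. This proves~\eqref{eq:S1}.

We prove~\eqref{eq:S2} first for $a=1$. We will use that $(\log t)^r/r!\le2^r\sqrt t$ for $t\ge1$.
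By~\eqref{eq:box},
\[
|[P_{p+1}\cot x]_d|\le\frac{\Lambda_1^{p+1}}{(p+1)!}\le(C\eps)^{p+1}\sqrt n\le(C\eps)^p.
\]
In $D_p$, put $k=\min\{k_1,n-k_p\}$.
The two possibilities are reflections of each other, so let $k=k_1$.
All other indices then lie in $[k,n-k]$.
Attach $\cot x$ to $\sin kx$, use~\eqref{eq:box}, and expand the other sines as above.
Only the terms with $d-k\le\ell_U\le d$ contribute.

For $k\ge d/4$ we ignore this restriction and get at most
\[
\sum_{k\ge d/4}|v_k|\frac{\Lambda_k^{p-1}}{(p-1)!}\le(C\eps)^p\sum_{k\ge d/4}\frac1k\sqrt{\frac nk}\le(C\eps)^p\sqrt{\frac nd}.
\]
For $k<d/4$, the restriction implies that some $j\ge2$ satisfies $\sigma_j\ne0$ and $\dn{k_j}\ge d/(2p)$.
Given the other indices, this $k_j$ takes at most $k+1$ values. So we get at most
\[
\sum_{k<d/4}|v_k|\,p(k+1)\frac{Cp\eps}d\,\frac{\Lambda_k^{p-2}}{(p-2)!}\le\frac{(C\eps)^p}d\sum_{k<d}\sqrt{\frac nk}\le(C\eps)^p\sqrt{\frac nd}.
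\]

Finally, let $2\le a\le p-2$ and $F=R_p\cot^ax$.
Since $F=O(x^3)$, we have $\sum_dd(n-d)[F]_d=0$.
So each $|[F]_d|$ with $1\le d\le n-1$ is at most the total variation of the coefficients over this range.
By~\eqref{eq:cotdiff}, this variation is at most $2\sum_{d=1}^{n-1}|[R_p\cot^{a-1}x]_d|$.
Thus each additional cotangent costs a factor $Cn$, and~\eqref{eq:S2} follows.
\end{proof}

\begin{lem}[remainders]\label{lem:remainders}
For all indices for which the left-hand sides are defined,
\begin{align}
|Y_d|&\lesssim\eps^2,&|Y_{d+1}-Y_d|&\lesssim\eps^2/d,\label{eq:Y}\\
|E_d|&\lesssim\eta\eps^2/\sqrt{nd},&|E_{d+1}-E_d|&\lesssim\eta\eps\Gamma_d.\label{eq:E}
\end{align}
\end{lem}

\begin{proof}
Since $\eta$ is small, the bounds from Lemma~\ref{lem:multi}, multiplied by $5^p$, sum over $p$ as geometric series.

\smallskip
\emph{Step 1: $Y$.}
The sum over $p\ge3$ in $Y_d$ is
\[
O\bigl(\eps^3(\log n)^2/d+\eps^4\sqrt{n/d}\bigr)=O(\eps^2/d).
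\]
By~\eqref{eq:box} and~\eqref{eq:cotdiff}, the coefficients $[H_0]_d$ with $1\le d\le n-1$ are $O(n)$, and their differences are $O(1)$.

Let $u$ be the $n$-periodic sequence with $u_0=0$ and $u_k=v_k$ for $1\le k\le n-1$. Then
\[
A_d(v)+A_{n-d}(v)=\sum_{k\bmod n}u_ku_{k+d}=O(\eps^2).
\]
The increment of this expression is $\sum_ku_k(u_{k+d+1}-u_{k+d})$.
In each term, $\dn k\ge d/2$ or $\dn{k+d}\ge d/2$, so~\eqref{eq:v} bounds the increment by $O(\eps^2/d)$.
This proves~\eqref{eq:Y}.

\smallskip
\emph{Step 2: reduction for $E$.}
Clearly $Q_d(y)=O(\eta\eps^2/n)$.
By Lemma~\ref{lem:multi}, the rest of $E_d$ is $O(\eps^3\sqrt{n/d})$. This is the first bound in~\eqref{eq:E}.

For the second bound, note that $\eta\eps\Gamma_d\ge n\eps^3/d^2$.
By~\eqref{eq:cotdiff}, passing from $[R_p\cot^ax]_d$ to its increment removes one cotangent if $a\ge1$.
So the terms with $p\ge4$, together with the part $P_4/v_0$ of $R_3$, contribute
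\[
O\bigl(\eps^4(\log n)^3/d+\eps^4\sqrt{n/d}\bigr)=O(n\eps^3/d^2).
\]
Since $f_2=4\cot x$ and $\Gamma_{d+1}\lesssim\Gamma_d$, it remains to prove that
\[
Q_{d+1}(y)-Q_d(y),\qquad [P_3]_{d+1}-[P_3]_d,\qquad [D_3]_d
\]
are $O(\eta\eps\Gamma_d)$, the first two for $d<m$ and the last for $d\le m$.

\smallskip
\emph{Step 3: increments of $A_r$ and $B_r$.}
Let $1\le r\le n-2$ and $l^*=\lfloor(n-r)/2\rfloor$. For every vector $u$,
\begin{align}
A_{r+1}-A_r&=\sum_{l<l^*}u_l(u_{l+r+1}-u_{l+r})+\sum_{l>l^*}(u_{l-1}-u_l)u_{l+r}-u_{l^*}u_{l^*+r},\label{eq:dA}\\
B_{r+1}-B_r&=(u_{r+1}-u_r)\Bigl(\sum_{l>r}u_l-\sum_{l<r}u_l\Bigr)-u_{r+1}(u_r+u_{r+1}).\label{eq:dB}
\end{align}
In the non-zero terms of~\eqref{eq:dA}, each difference $u_{j+1}-u_j$ has both indices in $[1,n-1]$, at distance at least $\lfloor\dn r/2\rfloor$ from $n\mathbb Z$.
It is multiplied by a component $u_s$ with $\dn s\ge|\dn j-\dn r|-1$.
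Taking $u=y$ and $r\in\{d,n-d-1\}$, we get
\[
Q_{d+1}(y)-Q_d(y)=O\bigl(\eta\eps^2/(nd)\bigr)=O(\eta\eps\Gamma_d).
\]

\emph{Step 4: the cubic terms.}
Group the triples $k_1<k_2<k_3$ by $k=\min\{k_1,n-k_3\}$.
Again, up to reflection, let $k=k_1$.
Let $u$ be the restriction of $v$ to $(k,n-k]$; in the reflected case the interval is open, which changes nothing.
By~\eqref{eq:threesines}, this group contributes
\[
\frac{v_k}{8i}\bigl(A_d-A_{n-d}+B_{d+k}-B_{n-d+k}\bigr)\ \text{ to }[P_3]_d,\qquad
-\frac{v_k}{16}\,(\Xi_d-\Xi_{d-k})\ \text{ to }[D_3]_d.
\]
Here all forms are evaluated at $u$, and
\[
\Xi_r=A_r-A_{n-k-r}+B_{r+k}-B_{n-r}\quad(0<r<n-k),\qquad \Xi_0=O(\Lambda_k^2),\qquad \Xi_r=0\quad(r<0).
\]

For $k>d/16$ we use $|A_r|+|B_r|\lesssim\eps\Lambda_k/k$.
These groups contribute in total $O(\eps^3\log^2(n/d)/d)=O(n\eps^3/d^2)$, including the term $\Xi_0$ for $k=d$.

Let $k\le d/16$.
The contributions of this group to $[P_3]_{d+1}-[P_3]_d$ and to $[D_3]_d$ are both $O(|v_k|S_k)$, where
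\[
S_k\eqdef\sum_{|\dn r-d|\le k}\bigl(|A_{r+1}-A_r|+|B_{r+1}-B_r|\bigr),\qquad 1\le r\le n-2.
\]
For these $r$, all differences of $u$ that occur in~\eqref{eq:dA} and~\eqref{eq:dB} are differences of $v$ with both indices in $[d/4,n-d/4]$.
Also, $|u_s|\lesssim\eps/(k+\dn s)$. Therefore
\[
S_k\lesssim k\eps\log\frac nk\sum_{d/4\le j\le n-1-d/4}\frac{|v_{j+1}-v_j|}{k+|\dn j-d|}+\frac{k\eps^2}{d^2}.
\]
In the last sum, the differences of $w$ contribute $O(\Gamma_d)$, and those of $y$ contribute $O(\eps\log(n/k)/(nd))$.
So $S_k\lesssim k\eps\Gamma_d\log^2(n/k)$, and
\[
\sum_{k\le d/16}|v_k|S_k\lesssim\eps^2\Gamma_d\sum_{k\le n}\log^2\frac nk\lesssim n\eps^2\Gamma_d=\eta\eps\Gamma_d.\qedhere
\]
\end{proof}

\section{Solving the main system}\label{sec:degree}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $\eta=n\eps$ be small enough in terms of $\al$. For $0\le s\le1$, define on $\overline\Omega\times\cY$ the map
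\[
\Phi_s(w,y)\eqdef\Bigl(Q(w)-\frac{\eps^2}nq-sE(w,y),\ \ y-sY(w,y)\Bigr).
\]
We show that $\Phi_s$ has no zeros on the boundary. Suppose that $\Phi_s(w,y)=0$.

Since $\eps^2=\eta\eps/n$, the bounds~\eqref{eq:Y} place $y$ in the interior of $\cY$.
The first bound in~\eqref{eq:E} implies~\eqref{eq:near}.
By Lemma~\ref{lem:apriori}, $w_m>0$ and $w_d<2K\eps/d$ for all $d$.
If $w_d=w_{d+1}$ for some $d<m$, then Lemmas~\ref{lem:faces}, \ref{lem:apriori} and~\ref{lem:remainders} give
\[
\eps\Gamma_d\lesssim Z_d=Q_{d+1}(w)-Q_d(w)\le|E_{d+1}-E_d|\lesssim\eta\eps\Gamma_d.
\]
This is impossible for small $\eta$. So $w\in\Omega$.

By Proposition~\ref{prop:degree}, $\Phi_0$ has degree $1$.
Hence $\Phi_1$ has a zero, which is a solution of~\eqref{eq:system}.
For this solution, $v_0=\rho+O(\eps)$, and $\sum_{k\ne0}v_k^2\asymp\eps^2$ by Lemma~\ref{lem:apriori} and the orthogonality of $w$ and $y$.
Thus Proposition~\ref{prop:system} yields $c\in\cI_{\al,n}$ with $\|c-c^\al\|_2\asymp\eps$.
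Since $\eps$ is small, $c^\al$ is the nearest rotation.
By~\eqref{eq:v0},
\[
|\Pi(c)-\al|=\frac{\al|\theta|}{1-\theta}\asymp\frac{\eps^2}n.
\]

Finally, $\cI_{\al,n}\setminus\{c^\al\}$ is defined by polynomial equations and strict polynomial inequalities, and $c^\al$ lies in its closure.
The curve selection lemma~\cite[Lemma~3.1]{M1968} states that such a set contains $\gamma(t)$ for all small $t>0$, where $\gamma$ is a real analytic curve with $\gamma(0)=c^\al$.
\end{proof}

\section{Examples of small order}\label{sec:examples}

The following examples can be checked by hand.

For $n=3$, the equalities~\eqref{eq:invariants} are the only conditions.
The set $\cI_{\al,3}$ is the positive part of a circle through the three rotations of $c^\al$.

For $n=4$ and $\al=1/3$, the weights
\[
c=\frac1{24}\bigl(14-\sqrt{10},\ 26-\sqrt{34},\ 14+\sqrt{10},\ 26+\sqrt{34}\bigr)
\]
give the characteristic polynomial $\lambda(\lambda^3-\frac{20}3\lambda^2+\frac{40}3\lambda-8)$, which is that of $L_{1/3,4}$.
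Here $\Pi(c)=3317/9216>1/3$, in agreement with Theorem~\ref{thm:product}.

For fixed $n$ and $\eps\to0$, the solutions from Section~\ref{sec:degree} satisfy $y=O(\eps^2)$.
The limit points of $w/\eps$ lie in $\cK$ and solve the system $Q(w)=q/n$, which does not involve $\al$.
For $n=5$ and $n=6$ this system determines the direction of $w$, as the next table shows.
\[
\begin{array}{|c|c|c|c|c|}
\hline
n&Q_1&Q_2&Q_2/Q_1&w_2/w_1\\\hline
5&2w_1^2-2w_1w_2+w_2^2&-w_1^2+6w_1w_2+2w_2^2&3/4&\sqrt{11}-3\\
6&2w_1^2-2w_1w_2&-w_1^2+4w_1w_2+3w_2^2&1&\sqrt2-1\\\hline
\end{array}
\]

\end{document}
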